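\documentclass[conference,letterpaper,11pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\I{\mathcal{I}}
\def\aL{\alpha_{\mathrm{lin}}}
\def\TL{\Theta_{\mathrm{lin}}}
\def\rl{\rho_{\mathrm{lin}}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\title{Exact Linear Shannon Capacity of\\ Cyclotomic Graphs over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear Shannon capacity of a Cayley graph on $\F_q$ measures how well linear codes can communicate over the graph with zero error. The polynomial method and the Lov\'asz theta function bound it from above, but its value is rarely known.

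\smallskip
We determine it for all cyclotomic graphs, those whose connection set is a union of cosets of a multiplicative subgroup of index $k$, provided $q$ is large in terms of $k$. The value is exactly $q^{1/\tau}$, where $\tau$ is the least length of a one-dimensional zero-error code. Moreover, every code attaining it is a triangular extension of one-dimensional codes. This gives self-complementary graphs with Shannon capacity $\sqrt q$ and linear Shannon capacity $q^{1/3}$. We also deduce that $r$ diagonal forms of degree $k$ in $2rk+1$ variables have a nontrivial $p$-adic zero for all primes $p$ above a fixed power of $k$, independently of $r$.
\end{abstract}

\section{Introduction}

Let $S\subseteq\F_q^*$ satisfy $S=-S$, and let $G=\Gamma(\F_q,S)$ be the graph on $\F_q$ that joins two elements when their difference is in $S$. Two distinct words are adjacent in the strong power $G^n$ when their difference is in $(S\cup\{0\})^n$. The independent sets of $G^n$ are the zero-error codes of length $n$ for a channel with confusion graph $G$, and their growth rate is the Shannon capacity $\Theta(G)=\sup_n\alpha(G^n)^{1/n}$~\cite{Shannon}. Allowing only subspaces of $\F_q^n$ as codes gives the linear independence number $\aL(G^n)$ and the \emph{linear Shannon capacity}
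\[ \TL(G)=\sup_n \aL(G^n)^{1/n}. \]

This quantity was named and studied by Guruswami and Riazanov~\cite{GR}. They gave a polynomial-method proof of the bound
\[ \TL(G)\le \rl(G):=q^{1-\frac{|S|}{q-1}}, \]
which Calderbank, Frankl, Graham, Li and Shepp~\cite{Sperner} had derived from Jamison's theorem~\cite{Jamison}. The other standard upper bound is the Lov\'asz theta function $\vartheta(G)$~\cite{Lovasz}. For Paley graphs both equal $\sqrt q$ and are attained by a code $x\mapsto(x,ax)$. Guruswami and Riazanov asked whether the structure of $S$, and not just its size, can be used to improve $\rl$. They also asked which self-complementary Cayley graphs have $\TL(G)=\sqrt q$, and whether optimal codes for the pentagon must be affine. Later work on group codes for circular graphs~\cite{BPZ} has focused on constructions.

Our main result (Theorem~\ref{thm:main}) computes $\TL$ for cyclotomic graphs over large fields. These are the graphs for which $S$ is a union of cosets of a subgroup of index $k$ in $\F_q^*$, such as the Paley, generalized Paley and Peisert graphs. Let $\tau$ be the least length of a zero-error code of the form $x\mapsto(a_1x,\dots,a_\tau x)$. Finding $\tau$ is a finite covering problem in $\Z/k\Z$. We prove that if $q\ge k^{\kappa(\tau)}$, for an explicit function $\kappa$, then
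\[ \aL(G^n)=q^{\lfloor n/\tau\rfloor}\quad\text{for every } n. \]
So long linear codes do no better than the best one-dimensional code. Under the same hypothesis, we show that every zero-error linear code of rate $1/\tau$ has a block triangular generator matrix (Theorem~\ref{thm:structure}). This is an analogue of Haj\'os's theorem on lattice tilings by cubes~\cite{Hajos}, and it lists all capacity-achieving linear codes for large Paley graphs.

We then compare the formula with the earlier bounds. For fixed $k$ and large $q$, the bound $\rl$ is tight exactly when dilates of $\F_q^*\setminus S$ tile $\F_q^*$, and $\vartheta$ has the right order exactly when $\tau=2$. In this range, a self-complementary cyclotomic graph has $\TL(G)=\sqrt q$ if and only if some map $x\mapsto ax$ carries it to its complement. We give examples where no such map exists.

For generalized Paley graphs, the theorem is a statement about diagonal equations. Atkinson, Br\"udern and Cook~\cite{ABC} proved that $r$ diagonal forms of degree $k$ in $2rk+1$ variables have a nontrivial $p$-adic zero when $p>k^{2r+2}$. Meir~\cite{Meir} obtained thresholds polynomial in $r$ by allowing more variables. Theorem~\ref{thm:forms} keeps the optimal number $2rk+1$ and needs only $p\ge k^{\kappa(2)}$, for any number of equations.

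If $q$ is large in terms of $n$, the Lang--Weil estimates suffice for results of this kind. Capacity concerns the opposite regime, where $q$ is fixed and $n\to\infty$, and there the error terms overwhelm the main term. Our proof has two parts. The first is a local lemma for linear forms, which applies to any code of positive rate once the values of a small space of forms are fixed. Fixing those values loses a little rate. The second part is an induction that recovers this loss exactly.

The exponent $\kappa$ is very large, and we have not tried to optimize it. In particular, our results do not cover the pentagon or the longer odd cycles $C_p$, whose index is $(p-1)/2$. The questions of~\cite{GR} about these graphs are not settled here. It would be interesting to know whether Theorem~\ref{thm:structure} holds for every Paley graph.

\section{Exact value of the linear Shannon capacity}

For $S\subseteq\F_q^*$ write $S_0=S\cup\{0\}$ and $D=\F_q\setminus S_0$. A subspace $C\subseteq\F_q^n$ \emph{avoids} $S$ if $C\cap S_0^n=\{0\}$. When $S=-S$, this means that $C$ is independent in $\Gamma(\F_q,S)^n$. We need symmetry of $S$ only when speaking of graphs.

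\begin{defin}
A set $\emptyset\ne S\subsetneq\F_q^*$ is \emph{cyclotomic of index $k$} if it is a union of cosets of the subgroup $H\le \F_q^*$ of index $k$. A vector $(a_1,\dots,a_t)$ is a \emph{covering row} if for each $x\neq0$ some $a_ix$ lies in $D$. The least length of a covering row is denoted by $\tau(S)$.
\end{defin}

Clearly $2\le\tau(S)\le k$. By minimality, any collection of fewer than $\tau(S)$ dilates $\lambda S$, with $\lambda\ne0$, has a common element and hence a common coset of $H$. Given $\tau$, we fix the constants
\[ T=3\tau+1,\quad \beta=\frac1{8T^2},\quad s=\frac 8{\beta^{2}},\quad \kappa(\tau)=4^s. \]

\begin{thm}[Main]\label{thm:main}
Let $S\subseteq \F_q^*$ be cyclotomic of index $k$, let $\tau=\tau(S)$, and suppose $q\ge k^{\kappa(\tau)}$. Then every subspace of $\F_q^n$ avoiding $S$ has dimension at most $n/\tau$. If $S=-S$ and $G=\Gamma(\F_q,S)$, then for all $n$
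\[ \aL(G^n)=q^{\lfloor n/\tau\rfloor},\qquad \TL(G)=q^{1/\tau}. \]
\end{thm}

Since $\tau\le k$, this covers all cyclotomic graphs of index $k$ once $q$ exceeds a function of $k$.

\begin{thm}\label{thm:structure}
Under the hypotheses of Theorem~\ref{thm:main}, an $m$-dimensional subspace of $\F_q^{\tau m}$ avoids $S$ if and only if, after permuting coordinates, it has a generator matrix
\[
\begin{pmatrix}
a^{(1)} & * & \cdots & *\\
0 & a^{(2)} & \cdots & *\\
\vdots & & \ddots & \vdots\\
0 & 0 & \cdots & a^{(m)}
\end{pmatrix}
\]
in which each $a^{(j)}$ is a covering row of length $\tau$.
\end{thm}

We assume the hypotheses of Theorem~\ref{thm:main} until the end of Section~\ref{sec:sparse}. Both theorems follow from a statement about inhomogeneous systems, which is better suited to induction.

Let $V$ be an $m$-dimensional space over $\F_q$ and let $V^*$ be its dual. For a subspace $U\subseteq V^*$, let $U^\perp\subseteq V$ be its annihilator. A \emph{condition} is a requirement $\ell(x)\in S_0$, where $\ell$ is a nonconstant affine function on $V$. Its \emph{center} is the hyperplane $\ell=0$.

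\begin{defin}
A \emph{system} on $V$ is a finite list of weighted constraints of three kinds:
\begin{itemize}
\item a \emph{single}, of weight $3$, is one condition;
\item a \emph{double}, of weight $5$, consists of two conditions whose centers are parallel and distinct;
\item an \emph{exclusion}, of weight $1$, is a requirement $\ell(x)\ne0$ with $\ell$ nonconstant and affine.
\end{itemize}
The \emph{form} of a constraint is the linear part of an affine function occurring in it; it is unique up to a scalar. For a subspace $U\subseteq V^*$, let $w(U)$ be the total weight of the constraints with form in $U$. The system is \emph{sparse} if $w(U)\le3\tau\dim U$ for all $U$. A subspace $0\ne U\ne V^*$ is \emph{tight} if equality holds.
\end{defin}

\begin{thm}\label{thm:sparse}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}[label=(\alph*)]
\item Every sparse system has a solution.
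\item Let $m\ge2$, and let $v_1,\dots,v_n$ be nonzero linear forms spanning $V^*$. If the system of singles $v_i(x)\in S_0$ is sparse and has no tight subspace, then it has a nonzero solution.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:sparse} is proved in Section~\ref{sec:sparse}. We first deduce the other two theorems from it. For a code $C$, regard the coordinates as forms $v_1,\dots,v_n\in C^*$, and let $n(U)$ be the number of $i$ with $v_i\in U$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
A direct sum of $\lfloor n/\tau\rfloor$ codes generated by covering rows, padded with zeros, gives the lower bound.

For the upper bound, let $C$ avoid $S$ and induct on $m=\dim C$. We may delete the coordinates that vanish on $C$. For $U\ne0$, the subcode $U^\perp$ avoids $S$ and vanishes on $n(U)$ coordinates. By induction,
\begin{equation}\label{eq:short}
n-n(U)\ge\tau(m-\dim U).
\end{equation}
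Suppose $n<\tau m$. Then $n(U)<\tau\dim U$ for all $U\ne0$. Hence the singles $v_i(x)\in S_0$, together with the exclusion $v_1(x)\ne0$, form a sparse system. A solution is a nonzero word of $C\cap S_0^n$, which is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:structure}]
Take a generator matrix of the stated shape. If $x_j$ is the first nonzero message symbol, then the $j$th block of the codeword is $x_ja^{(j)}\notin S_0^\tau$. So the code avoids $S$.

For the converse we induct on $m$; the case $m=1$ is the definition of a covering row. Let $m\ge2$ and let $C$ avoid $S$. By Theorem~\ref{thm:main}, inequality~\eqref{eq:short} holds for every $U$, including $U=0$. Thus $n(U)\le\tau\dim U$, and the singles $v_i(x)\in S_0$ form a sparse system. By Theorem~\ref{thm:sparse}(b) there is a tight subspace $U$. By sparsity, $U$ is spanned by the coordinates lying in it.

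Let $C_1$ be the projection of $C$ onto these coordinates, and let $C_2$ be the restriction of $U^\perp$ to the other coordinates. Both have rate $1/\tau$, and $C_2$ avoids $S$. Suppose some $x_0\in C$ projects to a nonzero word of $C_1$ with entries in $S_0$. The other coordinates define a system of singles on $x_0+U^\perp$. It is sparse, since $n(U')-n(U)\le\tau\dim(U'/U)$ for all $U'\supseteq U$. By Theorem~\ref{thm:sparse}(a) it has a solution, which is a nonzero word of $C\cap S_0^n$. This is impossible, so $C_1$ avoids $S$ too. Applying the induction hypothesis to $C_1$ and $C_2$ gives the required matrix.
\end{IEEEproof}

\begin{remark}
For systems consisting only of exclusions, Theorem~\ref{thm:sparse}(a) is a statement of Alon--Jaeger--Tarsi type. Such statements were proved by algebraic methods, with much better bounds, by Nagy, Pach and Tomon~\cite{NPT}. An exclusion forbids one value of a form, while a condition forbids a constant fraction of its values.
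\end{remark}

\section{A local lemma for linear forms}\label{sec:local}

The Lov\'asz local lemma needs a dependency graph of small degree, which a family of linear forms need not have. We use a count of connected sets in its place.

\subsection{Attached sets}

Let $(v_i)_{i\in E}$ be a finite family of nonzero forms in $V^*$, with repetitions allowed. For $A\subseteq E$, let $\spn A$ be the span of the $v_i$ with $i\in A$. Fix a subspace $U\subseteq V^*$. A subset $R'\subseteq R$ is \emph{detached in $R$} if
\[ \sum_{i\in R}c_iv_i\in U\quad\Longrightarrow\quad\sum_{i\in R'}c_iv_i=0. \]
Equivalently, $\spn{R'}\cap(U+\spn{R\setminus R'})=0$. A set $A$ is \emph{attached to $U$} if no nonempty subset is detached in $A$. The empty set is attached to every $U$.

If $R'$ is detached in $R$, deleting the terms indexed by $R'$ does not change a combination that lies in $U$. This has two consequences. First, if $R''$ is also detached, then so are $R''\setminus R'$ and $R'\cup R''$. Second, a subset of $R\setminus R'$ is detached in $R$ if and only if it is detached in $R\setminus R'$. Hence every $R\subseteq E$ has a \emph{unique} partition $R=A\sqcup R'$ such that
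\begin{equation}\label{eq:dec}
A\text{ is attached to }U,\quad \spn{R'}\cap(U+\spn A)=0,
\end{equation}
namely the one in which $R'$ is the largest detached subset. We call $A$ the \emph{attached part} of $R$. It satisfies
\begin{equation}\label{eq:trace}
U\cap\spn B=U\cap\spn{B\cap A}\quad\text{for all }B\subseteq R.
\end{equation}

\begin{defin}
The family $(v_i)_{i\in E}$ is \emph{tame} if for every subspace $U$,
\[ \sum_{A\text{ attached to }U}\beta^{|A|}\le2^{\dim U}. \]
\end{defin}

Subfamilies of a tame family are tame. To recognize tame families, put
\[ \I(U)=\sum_R(4\beta)^{|R|}, \]
where $R$ ranges over the subsets of $E$ that are linearly independent modulo $U$. The first step of the next proof adapts Kesten's count of lattice animals~\cite{Kesten}.

\begin{lem}\label{lem:tame}
If $\I(U)\ge2^{-\dim U}\I(0)$ for every subspace $U$, then the family is tame.
\end{lem}

\begin{IEEEproof}
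Let $\mathcal A(U)$ be the collection of linearly independent sets attached to $U$. Sorting the linearly independent sets by their attached parts gives
\begin{align*}
\I(0)&=\sum_{A\in\mathcal A(U)}(4\beta)^{|A|}\,\I(U+\spn A)\\
&\ge 2^{-\dim U}\,\I(0)\sum_{A\in\mathcal A(U)}(2\beta)^{|A|}.
\end{align*}
Therefore
\begin{equation}\label{eq:kesten}
\sum_{A\in\mathcal A(U)}(2\beta)^{|A|}\le2^{\dim U}.
\end{equation}

Now let $A\ne\emptyset$ be any set attached to $U$, so that $U\cap\spn A\ne0$. Let $A_1$ be the attached part of a maximal linearly independent subset of $A$. Then $A_1\in\mathcal A(U)$, and $U\cap\spn A\subseteq\spn{A_1}$ by~\eqref{eq:trace}. In particular $A_1\ne\emptyset$.

We claim that $A\setminus A_1$ is attached to $\spn{A_1}$. Otherwise some nonempty $A'\subseteq A\setminus A_1$ has $\spn{A'}\cap\spn{A\setminus A'}=0$. A combination of the vectors of $A$ that lies in $U$ lies in $\spn{A_1}\subseteq\spn{A\setminus A'}$, so its $A'$-part vanishes. Then $A'$ is detached in $A$ with respect to $U$, a contradiction.

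Let $X_a(U)$ be the sum of $\beta^{|A|}$ over the sets $A$ attached to $U$ with $|A|\le a$. We have $X_0(U)=1$, and the claim gives
\[ X_a(U)\le1+\sum_{\emptyset\ne A_1\in\mathcal A(U)}\beta^{|A_1|}X_{a-1}(\spn{A_1}). \]
By~\eqref{eq:kesten} and induction on $a$, we get $X_a(U)\le2^{\dim U}$ for all $a$ and $U$.
\end{IEEEproof}

\subsection{Nonvanishing}

Given functions $g_i:\F_q\to\mathbb C$ and a set $J\subseteq E$, write
\[ \Lambda(J)=\E_{x\in V}\prod_{i\in J}g_i(v_i(x)). \]
If $\spn J\cap\spn{J'}=0$, then $J$ and $J'$ are disjoint and their values at a uniform $x$ are independent. So in this case $\Lambda(J\cup J')=\Lambda(J)\Lambda(J')$.

The next proof is modeled on the Mayer--Montroll equations of statistical mechanics~\cite{MM}. The link between such nonvanishing results and the local lemma is explained in~\cite{SS}.

\begin{lem}\label{lem:nonzero}
If the family is tame and $|\Lambda(J)|\le(\beta/10)^{|J|}$ for all $J\subseteq E$, then
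\[ \E_{x\in V}\prod_{i\in E}\big(1+g_i(v_i(x))\big)\ne0. \]
\end{lem}

\begin{IEEEproof}
Put $Y(A)=\sum_{J\supseteq A}\Lambda(J)$, so that the average in question is $Y(\emptyset)$. Let
\[ \mu=\max_{A\subseteq E}\,|Y(A)|\,(\beta/2)^{-|A|}. \]
Since $\sum_A(-1)^{|A|}Y(A)=\Lambda(\emptyset)=1$, we have $\mu>0$. It suffices to show that the maximum is attained at $A=\emptyset$.

For a subspace $U$, let $\phi(J)$ be the indicator of $\spn J\cap U=0$, and put $Z(U)=\sum_J\phi(J)\Lambda(J)$. By M\"obius inversion, $\phi(J)=\sum_{A\subseteq J}c(A)$, where
\[ c(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\phi(B). \]
Clearly $|c(A)|\le2^{|A|}$. If $A$ is not attached to $U$, it has an element $i$ outside its attached part. By~\eqref{eq:trace}, for $B\subseteq A$ the value $\phi(B)$ does not depend on whether $i\in B$, and so $c(A)=0$. Tameness now gives
\begin{equation}\label{eq:ZU}
|Z(U)|=\Big|\sum_Ac(A)Y(A)\Big|\le2^{\dim U}\mu.
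\end{equation}

Next fix $A$. For each $J\supseteq A$, decompose $J\setminus A$ as in~\eqref{eq:dec} with $U=\spn A$. This yields
\[ Y(A)=\sum_B\Lambda(A\cup B)\,Z(\spn{A\cup B}), \]
where $B$ ranges over the subsets of $E\setminus A$ attached to $\spn A$. By~\eqref{eq:ZU} and tameness,
\[ |Y(A)|\le\mu\sum_B(\beta/5)^{|A|+|B|}\le\mu\,(2\beta/5)^{|A|}. \]
For $A\ne\emptyset$ this is strictly less than $\mu(\beta/2)^{|A|}$.
\end{IEEEproof}

\subsection{Bounding the correlations}

We bound $\Lambda(J)$ using the Gowers norm~\cite{Gowers}. For a function $g$ on a finite abelian group it is defined by
\[ \|g\|_{U^s}^{2^s}=\E_{y,h_1,\dots,h_s}\prod_{\omega\in\{0,1\}^s}\mathcal C^{|\omega|}g(y+\omega\cdot h), \]
where $\mathcal C$ is complex conjugation. It is a translation-invariant norm, and it is multiplicative under tensor products. Suppose $F_1,\dots,F_s$ are functions of $(y_1,\dots,y_s)$ with $|F_c|\le1$, and $F_c$ does not depend on $y_c$. Then $s$ applications of Cauchy--Schwarz give the standard inequality (see~\cite[App.~B]{GT})
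\begin{equation}\label{eq:gcs}
\Big|\E\; g(y_1+\dots+y_s)\prod_{c=1}^sF_c\Big|\le\|g\|_{U^s}.
\end{equation}

\begin{lem}\label{lem:corr}
Suppose the family is tame and no two of its forms are proportional. If $|g_i|\le1$ and $\|g_i\|_{U^s}\le\delta\le1$ for all $i$, then $|\Lambda(J)|\le\delta^{|J|/(2s)}$ for all $J\subseteq E$.
\end{lem}

\begin{IEEEproof}
Assign each element of $J$ independently and uniformly to one of $s$ classes $J_1,\dots,J_s$. Call $i\in J_1$ \emph{good} if $v_i\notin\spn{(J_1\cup J_c)\setminus\{i\}}$ for every $c$.

If $i\in J_1$ is not good, then some $(J_1\cup J_c)\setminus\{i\}$ contains a minimal set $A$ with $v_i\in\spn A$. Such an $A$ is linearly independent and all its coefficients in $v_i$ are nonzero, so it is attached to $\F_qv_i$. Also $|A|\ge2$, since no two forms are proportional. Given $i\in J_1$, tameness therefore bounds the probability that $i$ is not good by
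\[ s\sum_A\Big(\frac2s\Big)^{|A|}\le s\Big(\frac2{s\beta}\Big)^2\sum_A\beta^{|A|}\le\frac4{s\beta^2}=\frac12. \]
So we can fix classes for which the set $L$ of good elements has $|L|\ge|J|/(2s)$.

For each $c$, the set $L$ is linearly independent modulo $\spn{J_c\setminus L}$. Hence there is a linear map $h_c:\F_q^L\to V$ with $v_i(h_c(y))=y(i)$ for $i\in L$ and $v_j(h_c(y))=0$ for $j\in J_c\setminus L$. In the definition of $\Lambda(J)$, replace $x$ by $x+\sum_ch_c(y_c)$ and average over $y_1,\dots,y_s\in\F_q^L$.

Fix $x$. The factors indexed by $J_c\setminus L$ do not depend on $y_c$. The factors indexed by $L$ form a translate of $\bigotimes_{i\in L}g_i$, evaluated at $y_1+\dots+y_s$. By~\eqref{eq:gcs}, $|\Lambda(J)|\le\delta^{|L|}$.
\end{IEEEproof}

The cyclotomic hypothesis enters through Weil's bound~\cite[Thm.~5.41]{LN}. It states that if $\chi$ is a multiplicative character of order $k$, and a monic polynomial $P$ has at most $K$ distinct roots and is not a $k$th power, then $|\sum_y\chi(P(y))|\le(K-1)\sqrt q$. All multiplicative characters below vanish at $0$.

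\begin{lem}\label{lem:solve}
Suppose the forms of a system are tame, every one-dimensional subspace of $V^*$ has weight at most $T$, and no $\tau$ conditions share a center. Then the system has a solution at which every condition holds with $S$ in place of $S_0$.
\end{lem}

\begin{IEEEproof}
Choose one form $v_i$ from each class of proportional forms. The constraints in the class of $v_i$ involve only $y=v_i(x)$. Let $M\subseteq\F_q$ be the set of their centers, and let $N$ consist of the centers and the excluded values. Then $|N|\le T$.

Fewer than $\tau$ conditions have a given center $z\in M$. So there is a coset $c_zH$ such that they all hold, with $S$ in place of $S_0$, whenever $y-z\in c_zH$. Define $g_i$ by
\[ 1+g_i(y)=\mathbf 1[y\notin N]\prod_{z\in M}k\,\mathbf 1[y-z\in c_zH]. \]
Any $x$ with $\prod_i(1+g_i(v_i(x)))\ne0$ is a solution of the required kind. It therefore suffices to check the hypothesis of Lemma~\ref{lem:nonzero}.

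Expand the coset indicators in characters. Outside $N$, the function $g_i$ is a sum of fewer than $k^T$ functions
\[ \psi(y)=\prod_{z\in M}\chi_z\big((y-z)/c_z\big), \]
where the $\chi_z$ are characters of $\F_q^*/H$, not all trivial. Put $K=2^sT$. For random $h\in\F_q^s$, the at most $K$ points $z-\omega\cdot h$ are distinct with probability at least $1-K^2/q$. When they are distinct, Weil's bound applies to the average over $y$ in the definition of $\|\psi\|_{U^s}$. Hence
\[ \|\psi\|_{U^s}^{2^s}\le K^2/q+K/\sqrt q\le2^{2^s}q^{-1/2}. \]
On $N$, the function $g_i$ differs from the sum of the $\psi$ by at most $k^T$. The indicator of a point has $U^s$ norm at most $q^{-1/2^s}$. By the triangle inequality,
\[ \|k^{-T}g_i\|_{U^s}\le(T+2)\,q^{-1/2^{s+1}}\le k^{-6Ts}, \]
where we used $q\ge k^{4^s}$, $2^{s-1}\ge7Ts$ and $T+2\le k^T$.

Since $|k^{-T}g_i|\le1$, Lemma~\ref{lem:corr} applies to these rescaled functions and gives
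\[ |\Lambda(J)|\le(k^T\cdot k^{-3T})^{|J|}\le4^{-T|J|}. \]
Finally, $4^{-T}\le1/(80T^2)=\beta/10$ because $T\ge7$.
\end{IEEEproof}

\section{Solving sparse systems}\label{sec:sparse}

The forms of a sparse system need not be tame. They become tame once we fix the values of the forms in a suitable proper subspace.

\begin{lem}\label{lem:pin}
For every sparse system with $m\ge1$ there is a subspace $W\subsetneq V^*$ with the following properties. The forms outside $W$ are tame as a family in $V^*/W$, and every one-dimensional subspace of $V^*/W$ carries such forms of total weight at most $T$.
\end{lem}

\begin{IEEEproof}
Define $\I$ using one form for each constraint, and let $W$ minimize
\[ \Phi(U)=T\dim U-w(U)+T\log_2\I(U). \]
There are at most $Tm$ constraints, so
\[ \Phi(0)\le T^2m\log_2(1+4\beta)\le \frac m{2\ln2}<m. \]
On the other hand, $\Phi(V^*)=Tm-w(V^*)\ge m$. Thus $W\ne V^*$.

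Let $U\supseteq W$ and $d=\dim(U/W)$. Minimality gives
\[ \big(w(U)-w(W)\big)+T\log_2\frac{\I(W)}{\I(U)}\le Td. \]
Both terms on the left are nonnegative, so each is at most $Td$. For the first term and $d=1$, this is the weight bound. For the second term it says $\I(U)\ge2^{-d}\I(W)$, which is the hypothesis of Lemma~\ref{lem:tame} in $V^*/W$.
\end{IEEEproof}

One obstacle to using Lemma~\ref{lem:solve} remains. On a coset of $W^\perp$, some $\tau$ singles may acquire a common center. We prevent this by adding an exclusion that separates two of their centers. The exclusion has weight $1$, and it turns two singles of total weight $6$ into a double of weight $5$. This exact balance lets us split the system as soon as a subspace becomes tight, as in the usual inductive proof of Hall's theorem.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sparse}]
We start with an observation. Suppose a one-dimensional subspace of weight at most $T$ carries $a$ singles and $b$ doubles. At most $a+b$ of its conditions share a center, and $3a+5b\le3\tau+1$. So $\tau$ conditions can share a center only if $a=\tau$ and $b=0$.

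We induct on $m$, the case $m=0$ being trivial. Let $W$ be given by Lemma~\ref{lem:pin}. Suppose $m=1$, so that $W=0$. If $\tau$ singles share a center, then they make up the whole system and the center is a solution. Otherwise Lemma~\ref{lem:solve} applies. From now on $m\ge2$.

\smallskip
\emph{Step 1: choosing where to split.}
We construct a subspace $F\subsetneq V^*$ and a set $\Pi$ of disjoint pairs of singles. If the system has a tight subspace, let $F$ be one and let $\Pi=\emptyset$.

Otherwise, consider each one-dimensional subspace of $V^*/W$ that carries $\tau$ singles. Their forms are not all proportional in $V^*$, since they would then span a tight subspace. Select a pair $\pi$ of them, say $\ell_\pi(x)\in S_0$ and $\ell'_\pi(x)\in S_0$, whose forms are not proportional. There is $\lambda_\pi\ne0$ for which
\[ d_\pi=\ell'_\pi-\lambda_\pi\ell_\pi \]
has linear part $u_\pi\in W\setminus\{0\}$. Let $v_\pi$ be the linear part of $\ell_\pi$. We say that $U$ \emph{cuts} $\pi$ if $u_\pi\in U$ and $v_\pi\notin U$. For a set $\Pi$ of selected pairs put
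\[ w_\Pi(U)=w(U)+\#\{\pi\in\Pi:U\text{ cuts }\pi\}. \]

Start with $\Pi=\emptyset$ and add the selected pairs one at a time. Stop as soon as some subspace $0\ne F\ne V^*$ satisfies
\begin{equation}\label{eq:tight}
w_\Pi(F)=3\tau\dim F.
\end{equation}
If this never happens, let $\Pi$ contain all selected pairs and put $F=W$. Each addition increases $w_\Pi(U)$ by at most one, and the subspaces $0$ and $V^*$ cut no pair. So in every case
\begin{equation}\label{eq:aug}
w_\Pi(U)\le3\tau\dim U\quad\text{for all }U.
\end{equation}

\smallskip
\emph{Step 2: solving inside $F$.}
Take the constraints with form in $F$, and add the exclusion $d_\pi(x)\ne0$ for each $\pi\in\Pi$ cut by $F$. This is a system on $V/F^\perp$, whose dual is $F$. If $U\subseteq F$ contains $u_\pi$ for such a pair, then $U$ cuts $\pi$. So the system is sparse by~\eqref{eq:aug}. Since $\dim F<m$, it has a solution, which we lift to $x_0\in V$.

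\smallskip
\emph{Step 3: solving outside $F$.}
Restrict the remaining constraints to $x_0+F^\perp$, so that their forms lie in $V^*/F$. If $F$ cuts $\pi\in\Pi$, then on this coset
\[ \ell'_\pi=\lambda_\pi\ell_\pi+d_\pi(x_0),\qquad d_\pi(x_0)\ne0. \]
The two singles of $\pi$ thus have parallel and distinct centers, and we replace them by one double. Any solution of the resulting \emph{outer system} solves the original system.

Suppose first that $F\neq 0$ satisfies~\eqref{eq:tight}; this includes the case where $F$ was tight from the start. For $U\supseteq F$, the weight of $U/F$ in the outer system is
\[ w(U)-w(F)-\#\{\pi\in\Pi: F\text{ cuts }\pi,\ v_\pi\in U\}. \]
A pair cut by $F$ with $v_\pi\notin U$ is also cut by $U$. So this weight is at most
\[ w_\Pi(U)-w_\Pi(F)\le3\tau\dim(U/F). \]
The outer system is therefore sparse. It has dimension less than $m$, so it has a solution.

In the remaining case $F=W$, and $F$ cuts every selected pair. No one-dimensional subspace of $V^*/W$ now carries $\tau$ singles. By the opening observation, no $\tau$ conditions of the outer system share a center. Its forms are tame and satisfy the weight bound by Lemma~\ref{lem:pin}. Lemma~\ref{lem:solve} gives a solution, which proves~(a).

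\smallskip
For~(b), we check that the solution $x$ just constructed is nonzero. If the process stopped at~\eqref{eq:tight}, then $F$ cuts some $\pi\in\Pi$, because $F$ was not tight originally. Here $d_\pi$ is linear and $d_\pi(x)\ne0$. Otherwise $F=W$. Some $v_i$ lies outside $W$, and Lemma~\ref{lem:solve} gives $v_i(x)\in S$. In both cases $x\ne0$.
\end{IEEEproof}

\section{Comparison to earlier bounds and Shannon capacity}

Let $G=\Gamma(\F_q,S)$ be cyclotomic of index $k$. Its nontrivial eigenvalues are sums of Gauss periods, one for each coset in $S$, and each period has modulus at most $\sqrt q$. The eigenvalue bound of~\cite{Lovasz} then gives $\vartheta(G)\le k\sqrt q$, and likewise for $\overline G$. Since $\vartheta(G)\vartheta(\overline G)=q$~\cite{Lovasz}, we get
\[ \sqrt q/k\le\vartheta(G)\le k\sqrt q. \]
Also $\rl(G)=q^{|D|/(q-1)}$. As $\tau$ dilates of $D$ cover $\F_q^*$, we have $\tau|D|\ge q-1$, with equality exactly when they are disjoint. This gives the following comparison.

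\begin{cor}
Let $S=-S$ satisfy the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*)]
\item $\TL(G)=\rl(G)$ if and only if $\F_q^*$ can be partitioned into dilates of $D$.
\item The ratio $\vartheta(G)/\TL(G)$ is within a factor $k$ of $q^{1/2-1/\tau}$.
\end{enumerate}
\end{cor}

Both bounds can be off by a power of $q$ for a graph and its complement at once. Let $\gamma$ generate $\F_q^*$, take $k=7$, and put $S=\gamma H\cup\gamma^2H\cup\gamma^4H$. The dilates of $S$ are the lines of a Fano plane on the seven cosets. Exactly three lines are needed to have empty intersection, and exactly three are needed to cover the plane. So for large $q\equiv1\pmod 7$,
\[ \TL(G)=\TL(\overline G)=q^{1/3}, \]
while $\rl(G)=q^{4/7}$ and $\rl(\overline G)=q^{3/7}$.

\subsection{Self-complementary graphs}

A self-complementary Cayley graph has $\Theta(G)=\sqrt q$~\cite{Lovasz}. Guruswami and Riazanov~\cite{GR} observed that linear codes attain this value if $aS=D$ for some $a$, as happens for Paley graphs and whenever $q$ is prime. For cyclotomic graphs over large fields this condition is also necessary. Indeed, $|S|=|D|$ implies that $\tau=2$ if and only if such an $a$ exists.

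\begin{cor}
Let $G=\Gamma(\F_q,S)$ be self-complementary, with $S$ satisfying the hypotheses of Theorem~\ref{thm:main}. If $aS=D$ for some $a\in\F_q$, then $\TL(G)=\sqrt q$. Otherwise $\TL(G)\le q^{1/3}$.
\end{cor}

The second case does occur. Let $q=p^2$ for a prime $p\equiv5\pmod6$, take $k=6$, and put
\[ S=H\cup\gamma H\cup\gamma^3H. \]
This set is symmetric because $12$ divides $q-1$. The additive bijection $x\mapsto\gamma^5x^p$ sends $\gamma^jH$ to $\gamma^{5-j}H$, so it maps $S$ onto $D$ and $G$ onto $\overline G$. Any two translates of $\{0,1,3\}$ in $\Z/6\Z$ meet, while the translates by $0$, $1$ and $2$ have no common element. Hence $\tau=3$, and for large $p$,
\[ \TL(G)=q^{1/3},\qquad \Theta(G)=\vartheta(G)=\rl(G)=\sqrt q. \]

\subsection{Generalized Paley graphs and diagonal forms}

If $S=H$ has index $k\ge 2$, then $\tau=2$. So a generalized Paley graph has $\TL=\sqrt q$ whenever $q\ge k^{\kappa(2)}$, although $\rl=q^{1-1/k}$. We finish with the arithmetic meaning of this case.

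\begin{thm}\label{thm:forms}
Let $k\ge2$ and $r\ge1$, and consider $r$ equations $\sum_{i=1}^na_{ji}x_i^k=0$, for $1\le j\le r$.
\begin{enumerate}[label=(\alph*)]
\item Over $\F_q$ with $q\ge k^{\kappa(2)}$, they have a nonzero solution if $n\ge2r+1$.
\item Over $\Q_p$ with $p\ge k^{\kappa(2)}$, they have a nonzero solution if $n\ge2rk+1$.
\end{enumerate}
\end{thm}

Both bounds on $n$ are optimal whenever $\F_q$, respectively $\F_p$, contains an element $c$ that is not a $k$th power. The standard examples are $r$ copies, in disjoint variables, of $x^k-cy^k$ and of $\sum_{j=0}^{k-1}p^j(x_j^k-cy_j^k)$.

For part~(b) we extend Theorem~\ref{thm:sparse}(a) to $p$-groups. Let $X\subseteq\Z_p$ consist of $0$ and the $k$th powers of the $p$-adic units. Since $p>k$, Hensel's lemma gives $u+p\Z_p\subseteq X$ for every nonzero $u\in X$.

\begin{lem}\label{lem:group}
Let $p\ge k^{\kappa(2)}$, and let $a_1,\dots,a_n$ lie in a finite abelian $p$-group $P$. Suppose that for every $c$, each subgroup of index $p^c$ misses at least $2c$ of the $a_i$. Then $Xa_1+\dots+Xa_n=P$.
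\end{lem}

\begin{IEEEproof}
Induct on $|P|$, and then on the sum of the orders of the $a_i$. Suppose a subgroup $0\ne P'\ne P$ of index $p^c$ misses exactly $2c$ elements. These elements satisfy the hypothesis in $P/P'$, and the others satisfy it in $P'$. We are then done by induction.

Suppose there is no such subgroup. If $pa_i\ne0$ for some $i$, replacing $a_i$ by $pa_i$ preserves the hypothesis. Since $a_i+Xpa_i\subseteq Xa_i$, induction applies again.

So assume $pa_i=0$ for all $i$. The $a_i$ generate $P$, so $P$ is a vector space over $\F_p$. The image of $X$ in $\F_p$ is $S_0$, where $S$ is the group of nonzero $k$th powers. If $S=\F_p^*$, we are done. Otherwise $S$ has index at most $k$ and $\tau(S)=2$.

For $z\in P$, the solutions $u\in\F_p^n$ of $\sum u_ia_i=z$ form a coset of a subspace $V$. The coordinates in a set $J$ have rank $|J|-c$ on $V$, where $c$ is the codimension of the span of $\{a_i:i\notin J\}$. The hypothesis gives $|J|\ge2c$, so this rank is at least $|J|/2$. Thus the singles $u_i\in S_0$ form a sparse system on the coset, and Theorem~\ref{thm:sparse}(a) applies.
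\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:forms}]
(a) Let $S$ be the group of nonzero $k$th powers. The kernel of the coefficient matrix has dimension at least $n-r>n/2$. It contains a nonzero word of $S_0^n$, trivially if $S=\F_q^*$ and by Theorem~\ref{thm:main} otherwise.

(b) We first claim that any list of more than $2\log_p|P|$ elements of a finite abelian $p$-group $P$ has a vanishing combination with coefficients in $X$, not all zero. Choose a minimal subgroup $P'$ containing more than $2\log_p|P'|$ of the elements. A proper subgroup of $P'$ of index $p^c$ misses at least $2c+1$ of those in $P'$. So we can set one of them aside, say $a$, and represent $-a$ by the others using Lemma~\ref{lem:group}. This proves the claim.

Scale the equations so that the columns $a_i$ of the coefficient matrix lie in $\Z_p^r$, and let $t\ge1$. Apply the claim in $(\Z/p^{knt}\Z)^r$ to the elements $p^{kj}a_i$, where $1\le i\le n$ and $0\le j\le2rkt$. We obtain $u_{ij}\in X$, not all zero, such that the numbers $z_i=\sum_jp^{kj}u_{ij}$ satisfy
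\[ \sum_iz_ia_i\equiv0\pmod{p^{knt}}. \]
Each $z_i$ is a $k$th power in $\Z_p$. Let $j_0$ be the least $j$ for which some $u_{ij}\ne0$, and divide by $p^{kj_0}$. Since $nt-j_0\ge t$, this gives a solution modulo $p^{kt}$ in which some variable is a unit. As $t$ is arbitrary, compactness of $\Z_p^n$ gives a nonzero solution.
\end{IEEEproof}

\end{document}
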